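# Exact Sampling of Small Clique Counts in Dense Random Graphs in Constant Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract** The number of edges of the random graph $\mathcal G(n,p)$ is binomial, and it can be sampled exactly without generating the graph. We show that the same holds for triangles and larger cliques, although we know no efficient way to compute their distributions exactly. For fixed $r$ and for $p$ bounded away from 0 and 1, our algorithm draws the numbers of cliques on $2,\dots,r$ vertices from their exact joint distribution. It takes $\mathcal O(1)$ expected time in the WordRAM model and needs no preprocessing. The same bound holds for $\mathcal G(n,M)$ with edge density bounded away from 0 and 1. We know of no earlier exact algorithm with $o(n^2)$ expected time, even for triangles in $\mathcal G(n,1/2)$. We assume that the binary expansion of $p$ can be read one word at a time.

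**Keywords** Random graphs · Clique counts · Exact sampling · Sublinear sampling

## 1 Introduction

Let $\mathcal G(n,p)$ be the random graph in which each of the $N=\binom n2$ pairs is an edge independently with probability $p$. Fix $r\ge3$, let $T_j$ be the number of cliques on $j$ vertices, and let $T=(T_2,\dots,T_r)$. Sampling $T$ exactly means returning each integer vector $x$ with probability

$$P(x)=\sum_{G:\,T(G)=x}p^{|G|}(1-p)^{N-|G|},\tag{1}$$

where $|G|$ is the number of edges. The naive algorithm tosses $N$ coins and counts the cliques. It spends $\Omega(n^2)$ time to produce $\mathcal O(\log n)$ bits.

The distribution (1) is the null distribution for tests that look for structure in a network by counting triangles [4]. It also describes the low-dimensional face numbers of the random clique complex [11].

### 1.1 Previous Work

The coordinate $T_2$ is binomial. Farach-Colton and Tsai [6] sample binomials exactly in sublinear time. They work with short approximations of the probabilities, and compute the exact values only on a rare slow branch. Bringmann et al. [3] obtain constant expected time without preprocessing for $p=1/2$. Both algorithms rely on the closed form of the binomial probabilities.

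For the other coordinates there are local limit theorems. Gilmer and Kopparty [8] proved one for triangles, Berkowitz [1] for cliques, Sah and Sawhney [17] for connected subgraphs, and Sah, Sawhney and Zhu [18] for joint counts. These lead to approximate samplers. A slow branch as in [6] can make such a sampler exact, but the only ways we know to evaluate (1) take $2^{\Theta(n^2)}$ time. The slow branch then dominates the expectation.

Exact values are not always needed. A coin of unknown bias can be tossed given an unbiased estimate that lies in $[0,1]$; see Łatuszyński et al. [14]. Ordinary Monte Carlo estimates are too expensive for our purpose, however. An error of $\delta$ costs about $\delta^{-2}$ graphs, while a branch taken with probability $\delta$ can only afford time $\delta^{-1}$.

### 1.2 Our Results

Fix an integer $r\ge3$ and a constant $p_0\in(0,1/2)$. Let $\mathcal G(n,M)$ be the uniformly random graph with $M$ edges.

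**Theorem 1** *Given $n$ and a rational $p\in[p_0,1-p_0]$ of $\mathcal O(\log n)$ bits, one can sample $T$ exactly for $\mathcal G(n,p)$ in $\mathcal O(1)$ expected time on a WordRAM, without preprocessing. The same holds for $\mathcal G(n,M)$ if $M/N\in[p_0,1-p_0]$.*

**Theorem 2** *The bound for $\mathcal G(n,p)$ holds for every real $p\in[p_0,1-p_0]$, assuming that each word of its binary expansion can be read in $\mathcal O(1)$ time.*

The main step is an unbiased estimate of arbitrary polynomial accuracy, whose running time has an exponent **independent of the accuracy**.

**Theorem 3** *There is a constant $C=C(r,p_0)$ such that the following holds for every constant $A$. Given $n$ and $p$ as in Theorem 1 and a vector $x$, one can generate in $\mathcal O(n^C)$ expected time a random real number that has expectation exactly $P(x)$ and always lies within $\mathcal O(n^{-A})$ of $P(x)$. Its bits are produced on demand.*

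As in [1, 8, 17, 18], we split the characteristic function of $T$ into ranges of frequencies. A local limit theorem only has to bound its error terms. We have to *sample* each error term, with a weight about as small as the bound. At the highest frequencies we find a set of pairs on which all clique counts are exactly linear, extending the use of matchings for triangles in [8]. This step is specific to cliques, and we leave other subgraphs open.

The constants are large, and we make no claim of practical efficiency.

### 1.3 Organization

Section 2 reduces Theorem 2 to Theorem 1 and develops tools for rare events. Section 3 gives the sampler, assuming two lemmas on the characteristic function. Section 4 proves these lemmas.

## 2 Preliminaries

Words have $\Omega(\log n)$ bits. Arithmetic, finding the most significant bit and drawing a random word take unit time. We assume that $n$ is large, since bounded $n$ is handled naively.

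The letters $c,C$ denote positive constants that depend only on $r$ and $p_0$ and may change between occurrences. Constants hidden in $\mathcal O(\cdot)$ may also depend on the accuracy parameter $A$. We write $|\cdot|$ for the maximum norm of a vector and $\|f\|=(\mathbb E|f|^2)^{1/2}$. Also, $\mathbf e(u)=\exp(2\pi\mathrm iu)$, and $\operatorname{dist}(u)$ is the distance from $u$ to the nearest integer. The *coin* $\xi_e$ of a pair $e$ is its edge indicator minus $p$.

*Proof of Theorem 2, assuming Theorem 1* Decide each pair by comparing a uniform real with $p$. Let $b=(r+2)\lceil\log_2 n\rceil$, and let $a$ be the integer formed by the first $b$ bits of $p$. Call a pair *undecided* if the first $b$ bits of its real also form $a$. Given that no pair is undecided, the graph is $\mathcal G(n,p')$ with $p'=a/(2^b-1)\in[p_0/2,1-p_0/2]$.

With probability $N2^{-b}$, do the following, as in Karp–Luby sampling [12]. Make a uniformly chosen pair undecided, draw everything else normally, and accept with probability $1/u$, where $u$ is the number of undecided pairs. Each outcome with $u\ge1$ is accepted with exactly its true probability. On acceptance, count the cliques directly. In all other cases, apply Theorem 1 to $p'$. The added expected cost is $\mathcal O(N2^{-b}n^r)=\mathcal O(1)$. □

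From now on $p$ is as in Theorem 1.

### 2.1 Estimators and Covers

A procedure is *tame* if its expected time is $\mathcal O(n^C)$, so that the exponent does not depend on $A$. It may return a real or complex number, provided that $j$ bits of it can be computed in $\mathcal O(n^C)\operatorname{poly}(j)$ time. A coin with such a bias is tossed exactly by comparing the bias with a uniform real, bit by bit. Thresholds such as $n^\varepsilon$ are rounded to rationals, so all events below can be decided exactly in tame time.

An *estimator* of a number $u$ is a tame procedure whose output has expectation $u$. It is *within $\delta$ of $u_0$* if its output always is.

A *$\delta$-cover* of an event $\mathcal E$ is a tame procedure that returns an outcome $G$ and a weight $w\in[0,\delta]$ such that

$$\mathbb E[w\,h(G)]=\mathbb E[\mathbf 1_{\mathcal E}\,h]\quad\text{for every function }h,$$

where the right side uses the true distribution. If $h$ is tamely computable and $|h|\le H$ on $\mathcal E$, this gives an estimator of $\mathbb E[\mathbf 1_{\mathcal E}h]$ within $\delta H$ of 0. An event is *negligible* if it has an $\exp(-n^{\Omega(1)})$-cover.

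A cover passes to a subevent by setting $w=0$ outside it. A union of $k\le n^C$ events with $\delta$-covers has a $k\delta$-cover: make the events disjoint, choose one uniformly, and multiply its weight by $k$.

**Lemma 4** *If $\Pr[\mathcal E]\le\gamma$ for a given rational $\gamma\in[1/n,1/4]$, then $\mathcal E$ has a $2\gamma$-cover.*

*Proof* Huber's Bernoulli factory [9] turns a coin of unknown bias $u$, with $Ku\le1/2$, into a coin of bias $Ku$ in $\mathcal O(K)$ expected steps. Use it to toss a coin of bias $\Pr[\mathcal E]/(2\gamma)$. On tails, return weight 0. On heads, draw outcomes until $\mathcal E$ occurs, and return that outcome with weight $2\gamma$. The expected number of draws is $\mathcal O(1/\gamma)$. □

For rarer events we use exponential tilting, which was applied to triangle counts in [2], together with an induction on the degree in the style of Kim and Vu [13].

**Lemma 5** *Let $f$ be a given multilinear polynomial of degree at most $r^2$ in the coins, with rational coefficients. Order the pairs and write $f-\mathbb Ef=\sum_e\xi_ef_e$, where $f_e$ depends only on earlier pairs.*

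1. *For $1\le L\le n$ and $v>0$, the event $\{|f-\mathbb Ef|>Lv,\ \sum_ef_e^2\le v^2\}$ has a $2\exp(-2L^2)$-cover.*
2. *For fixed $\varepsilon\in(0,1)$ and $b\ge n^\varepsilon\|f\|$, the event $\{|f|>b\}$ is negligible.*

*Proof* (1) Draw the coins in order, tilting $\xi_e$ by $\exp(\lambda f_e\xi_e)$ with $\lambda=4L/v$. Return weight 0 as soon as the sum of the $f_e^2$ exceeds $v^2$. By Hoeffding's lemma, the ratio of the true to the tilted probability is at most

$$\exp\Big(-\lambda(f-\mathbb Ef)+\lambda^2\sum_ef_e^2/8\Big).$$

This is at most $\exp(-2L^2)$ on the upper tail, where we use the ratio as the weight. The lower tail is symmetric.

(2) Put $K=1+1/p_0$. We show by induction on the degree $d$ that $\{|f|>(KL)^d\|f\|\}$ has an $\mathcal O(n^{2d})\exp(-2L^2)$-cover. For $d=0$ the event is empty.

For $d>0$, the events $|f_e|>(KL)^{d-1}\|f_e\|$ are covered by induction. We have $p(1-p)\sum_e\|f_e\|^2\le\|f\|^2$. So if none of these events occurs, then $\sum_ef_e^2\le v^2$ for $v=(KL)^{d-1}\|f\|/p_0$. Since $\|f\|+Lv\le(KL)^d\|f\|$, part (1) covers what remains. Finally, take $L=n^{\varepsilon/r^2}/K$. □

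## 3 Exact Clique-Count Sampling

The sampler is a rejection method with a very tight squeeze [5]. It almost always decides from an explicit approximation $Q(x)$, and it estimates $P(x)$ only in close cases. We first choose coordinates in which $T$ is nearly Gaussian.

### 3.1 Coordinates

We start from Janson's orthogonal decomposition [10]. For a set $F$ of pairs, let $v(F)$ be the number of vertices it touches. Put $\xi_F=\prod_{e\in F}\xi_e$ and $\chi_F=p^{-|F|}\xi_F$. Expanding each clique indicator gives

$$T_j=p^{\binom j2}\sum_{i\le j}\binom{n-i}{j-i}Z_i,\qquad Z_i=\sum_{v(F)=i}\chi_F,\tag{2}$$

with $Z_0=1$ and $Z_1=0$. Let $\nu$ be the largest power of two not exceeding $\sqrt n$. Put $z_i=Z_i/\nu^i$, and define $y_2,\dots,y_r$ by

$$1+\sum_{i=2}^r z_iu^i\equiv\exp\Big(\sum_{i=2}^r y_iu^i\Big)\pmod{u^{r+1}}.$$

Thus $z=\Phi(y)$ for a fixed triangular polynomial map $\Phi$, which has a polynomial inverse and Jacobian 1. Substituting any vector $x$ for $T$ defines $z(x)$ and $y(x)$. For explicit polynomials $m_i$ we have

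$$y_i(x)=\frac{x_i-m_i(x_2,\dots,x_{i-1})}{\sigma_i},\qquad\sigma_i=p^{\binom i2}\nu^i.\tag{3}$$

Call a connected graph with at least one edge a *piece*. Call a tuple of pieces a *cluster* if its union is connected. Every $F$ is a vertex-disjoint union of pieces, so the formal cluster expansion [7, Chap. 5] gives

$$y_i=\nu^{-i}\sum_{(F_1,\dots,F_k)}\omega(F_1,\dots,F_k)\,\chi_{F_1}\cdots\chi_{F_k}.\tag{4}$$

The sum runs over clusters with $\sum_av(F_a)=i$. The coefficient $\omega$ is a bounded rational that depends only on which pieces intersect, and it equals 1 when $k=1$.

**Lemma 6** *Let $(F_1,\dots,F_k)$ be a cluster with $k\ge3$ in which every edge lies in at least two pieces. Then its union has at most $\frac12\sum_av(F_a)-k/6$ vertices.*

*Proof* Let $\mu(w)\ge2$ be the number of pieces that contain the vertex $w$. If $\mu(w)=2$, every edge at $w$ lies in both of these pieces.

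Suppose that all vertices of some piece have $\mu=2$. By connectivity, they all lie in the same two pieces, and no edge of the union leaves them. This is impossible in a cluster with $k\ge3$.

So every piece has a vertex with $\mu\ge3$, where $\mu-2\ge\mu/3$. Hence $\sum_w(\mu(w)-2)\ge k/3$, which is the claim. □

Let $\kappa_\alpha$ be the joint cumulant of $y$ with multi-index $\alpha$, and let $|\alpha|$ denote its order.

**Lemma 7** *The mean of $y$ has norm at most $C$, and its covariance matrix has eigenvalues in $[c,C]$. Cumulants of bounded order can be computed exactly in $\mathcal O(1)$ time. There is $\eta_1=\eta_1(r,p_0)\in(0,1/10]$ such that for $3\le|\alpha|\le n^{\eta_1}$, the cumulant $\kappa_\alpha$ has an estimator within $n^{-|\alpha|/7}$ of 0.*

*Proof* Expand a cumulant of order $k$ by (4). A $k$-tuple of clusters contributes nothing if its union is disconnected, or if some edge occurs only once. In the remaining tuples every vertex occurs at least twice, which bounds the mean.

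In the covariance matrix, tuples with two pieces in total give a diagonal matrix with entries in $[c,C]$. The other tuples contribute $\mathcal O(n^{-1/2})$ by Lemma 6.

For general $k$, group the tuples by the size $v\le rk$ of their union. Each group is $\binom nv$ times a sum over tuples on the vertex set $\{1,\dots,v\}$. Write each joint cumulant as the usual sum of products of moments over set partitions. For bounded $k$, this evaluates $\kappa_\alpha$ with $\mathcal O(1)$ operations on $\mathcal O(\log n)$-bit numbers.

For $k\ge3$, index the terms by all strings of length $\lceil Ck\log k\rceil$. Give value 0 to invalid strings and to the tuples discarded above. Each term can be computed in $\operatorname{poly}(k,\log n)$ time, and by Lemma 6 its absolute value is at most $k^{Ck}n^{-k/6}$. A uniformly chosen term times the number of terms is therefore at most $k^{Ck}n^{-k/6}$, with a larger $C$. This is at most $n^{-k/7}$ if $\eta_1$ is small. □

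**Lemma 8** *There is $\eta_0=\eta_0(r,p_0)>0$ such that for $1\le L\le n^{\eta_0}$, the event $\{|y|>L\}$ has a $C\exp(-cL^2)$-cover.*

*Proof* Write $y_i=f+f'$, where $f$ collects the one-piece clusters in (4). Then $\mathbb Ef=0$ and $|\mathbb Ef'|\le C$. Lemma 6 gives $\operatorname{Var}f'=\mathcal O(n^{-2/3})$.

In the notation of Lemma 5, $\sum_ef_e^2$ has mean at most $C$. Its variance is a sum of covariances, indexed by two pairs of pieces in which each pair shares its last edge. A covariance vanishes unless the four pieces satisfy the hypothesis of Lemma 6. So this variance is also $\mathcal O(n^{-2/3})$.

By Lemma 5(2), it is negligible that $f'$ or $\sum_ef_e^2$ deviates from its mean by more than 1. Lemma 5(1) covers the rest of $\{|y_i|>L\}$ when $L\ge C$. For smaller $L$ the claim is trivial. □

Let $g$ be the Gaussian density with the mean and covariance of $y$. Let

$$\Lambda(s)=\sum_{|\alpha|\ge3}\kappa_\alpha s^\alpha/\alpha!,$$

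and let $S$ be the power series $\exp\Lambda$ truncated at degree $12A$, where $A$ is a positive integer. Our approximation is the Edgeworth expansion

$$q=S(-\partial)g,\qquad Q(x)=\frac{q(y(x))}{\sigma_2\cdots\sigma_r}.\tag{5}$$

By Lemma 7, $q/g-1$ is a polynomial of bounded degree with coefficients $\mathcal O(n^{-3/7})$, computable in $\mathcal O(1)$ time.

### 3.2 The Sampler

For a constant $A_1$, let the *bulk* $\mathcal B$ be the set of integer vectors with $|y(x)|^2\le A_1\lceil\log_2n\rceil$. We defer the proof of the next lemma to Sect. 3.3.

**Lemma 9** *For $x\in\mathcal B$, the probability $P(x)$ has a real estimator within $\mathcal O(n^{-A})$ of $Q(x)$.*

*Proof of Theorem 1* Let $C_0\ge r$ be an integer that bounds the exponents of the running times in Lemmas 8 and 9. By Lemma 8, choose $A_1$ so that $\{T\notin\mathcal B\}$ has a $\delta$-cover with $\delta=n^{-C_0-2}$.

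We propose a vector one coordinate at a time, by setting

$$x_i=\lfloor m_i(x_2,\dots,x_{i-1})\rfloor+k_i\lceil\sigma_i\rceil+u_i.$$

Here $k_i\in\mathbb Z$ has probability $2^{-|k_i|}/3$, and $u_i$ is a uniform integer in $[0,\lceil\sigma_i\rceil)$. The proposal has probability $\pi(x)=\prod_i2^{-|k_i|}/(3\lceil\sigma_i\rceil)$. By (3), $|k_i|\le|y_i(x)|+C$. We abandon the proposal if some $|k_i|$ exceeds $n$, so all numbers fit in $\mathcal O(1)$ words.

In the bulk, $g/2\le q\le2g$. Hence there are constants $K\ge1$ and $C_1$, independent of $A$, such that for $x\in\mathcal B$,

$$\pi(x)\ge n^{-C_1}\qquad\text{and}\qquad n^{-C_1}\le b(x):=\frac{Q(x)}{K\pi(x)}\le\frac12.$$

Take $A=C_0+2C_1+2$ and $\delta'=n^{-C_0-C_1-1}$. Lemma 9 gives an estimator $\hat b$ of $P(x)/(K\pi(x))$ within $\delta'$ of $b(x)$. In particular, $\hat b\in[0,1]$.

The algorithm repeats rounds until it returns. Each round performs one of the following steps, chosen by a fair coin.

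1. With probability $\delta$, run the cover of $\{T\notin\mathcal B\}$ to get $(G,w)$. Then return $T(G)$ with probability $w/(K\delta)$.
2. Propose $x$. If $x\in\mathcal B$, draw a uniform $V\in[0,1]$ and return $x$ if $V<\hat b$.

A round returns each $x$ with probability exactly $P(x)/(2K)$, whether or not $x$ is in the bulk. So the output is exact, and the expected number of rounds is $2K$.

Step 1 has $\mathcal O(1)$ expected cost by the choice of $\delta$. In Step 2, reveal $V$ bit by bit and compute $b(x)$ to matching precision. Once $|V-b(x)|>\delta'$ is certain, the outcome is known without $\hat b$. Only if precision $\delta'$ is reached with no decision do we run the estimator. This has probability $\mathcal O(\delta')$, so it adds $\mathcal O(1)$ expected time.

Computing $j$ bits of $b(x)$ takes $\operatorname{poly}(j)$ operations. Indeed, if $|y(x)|^2\ge Cj$, then $b(x)<2^{-j}$. Otherwise it suffices to round $\mathcal O(1)$ rationals to $\mathcal O(j)$ bits and evaluate an exponential and a square root. The $j$-th bit is needed with probability $\mathcal O(2^{-j})$. Thus a round takes $\mathcal O(1)$ expected time, and Wald's identity gives the bound for $\mathcal G(n,p)$.

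For $\mathcal G(n,M)$, take $p=M/N$ and condition on $T_2=M$. In Step 2, fix $x_2=M$, propose only the other coordinates, and replace $P,Q$ by $\sigma_2P,\sigma_2Q$, increasing $A$ by one. In Step 1, run the cover with probability $\sigma_2\delta$ and discard graphs with $T_2\ne M$. A round now returns each $x$ with $x_2=M$ with probability $\sigma_2P(x)/(2K)$. These probabilities sum to $\Omega(1)$, since $\sigma_2=\Theta(n)$ and $\Pr[T_2=M]=\Theta(1/n)$. □

### 3.3 Reducing the Estimation of $P(x)$ to the Characteristic Function

Let $\varphi(\theta)=\mathbb E\,\mathbf e(\theta\cdot T)$ and $\hat Q(\theta)=\int Q(x)\mathbf e(\theta\cdot x)\,dx$. Define

$$\beta_i=\sum_{j\ge i}\theta_j\,p^{\binom j2-\binom i2}\binom{n-i}{j-i},\qquad t_i=\beta_i\sigma_i.$$

By (2),

$$\theta\cdot(T-\mathbb ET)=t\cdot z=\sum_{F\ne\emptyset}\beta_{v(F)}\,p^{\binom{v(F)}2-|F|}\,\xi_F.\tag{6}$$

Call $\theta$ *reduced* if every $\beta_i\in[-1/2,1/2)$. Adjusting $\theta_r,\dots,\theta_2$ in turn shows that each class modulo $\mathbb Z^{r-1}$ has exactly one reduced member. Put

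$$\rho_i=|\beta_i|\,n^{(i-2)/2},\qquad\rho=\max_i\rho_i,\qquad\eta=\min(\eta_0,\eta_1)/(6r).$$

Then $c\rho n\le|t|\le\rho n$. Call $\theta$ *low* if $\rho\le n^{-1+\eta}$. Every low $\theta$ is reduced.

**Lemma 10** *If $\theta\in n^{-r}\mathbb Z^{r-1}$ is low, then $\varphi(\theta)$ has an estimator within $\mathcal O(n^{-A})$ of $\hat Q(\theta)$.*

**Lemma 11** *If $\theta\in n^{-r}\mathbb Z^{r-1}$ is reduced and not low, then $\varphi(\theta)$ has an estimator within $\mathcal O(n^{-A})$ of 0.*

*Proof of Theorem 3 and Lemma 9* The box $[0,n^r)^{r-1}$ contains all values of $T$, and by (2) it contains the bulk. For $x$ in this box, $P(x)$ is the average of $\varphi(\theta)\mathbf e(-\theta\cdot x)$ over the $n^{r(r-1)}$ reduced grid points. Substitute the estimators and take the real part. The result is unbiased and always within $\mathcal O(n^{-A})$ of a fixed number, hence of its mean. This proves Theorem 3.

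To identify that number for $x\in\mathcal B$, use Poisson summation:

$$\sum_{k\in\mathbb Z^{r-1}}Q(x+n^rk)=n^{-r(r-1)}\sum_{\theta\in n^{-r}\mathbb Z^{r-1}}\hat Q(\theta)\mathbf e(-\theta\cdot x).$$

All derivatives of $q\circ\Phi^{-1}$ decay faster than any power, uniformly in $n$ and $p$. So $Q$ decays faster than any power of $|z|$, and $\hat Q$ faster than any power of $|t|$.

For $k\ne0$, the first nonzero coordinate of $k$ shows that $|z(x+n^rk)|\ge n$. If $\theta$ is not low, then $|t|\ge cn^\eta$. In the coordinates $z$ and $t$ respectively, both lattices have at most $n^C$ points per unit cube. So all these terms together contribute $\mathcal O(n^{-A})$, which proves Lemma 9. □

## 4 Estimating the Characteristic Function

### 4.1 Low Frequencies

We approximate $\mathbf e(t\cdot\Phi(y))$ by a polynomial and estimate its expectation through the cumulants.

*Proof of Lemma 10* By (6), it suffices to estimate $\mathbb E\,h(y)$ within $\mathcal O(n^{-A})$ of $\int hq$, where $h=\mathbf e(t\cdot\Phi)$ and $|t|\le n^\eta$. Put $L=n^{3r\eta}$, $D_0=\lceil n^{5r\eta}\rceil$ and $D=rD_0$. Then $D\le n^{\eta_1}$ and $D\log n=o(L^2)$.

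*The polynomial.* Multiply $h$ by a smooth cutoff that equals 1 for $|y|\le n^\eta$ and 0 for $|y|\ge2n^\eta$. For each fixed $k$, the derivatives of order $k$ of the product are $\mathcal O(n^{r\eta k})$. Let $\Pi$ be its Chebyshev interpolant on the cube $|y|\le L$, of degree $D_0$ in each variable.

We use three classical facts about polynomials of degree $D_0$ on $[-1,1]$ [16]:

- a function with $k$-th derivative bounded by $H$ can be approximated within $\mathcal O_k(HD_0^{-k})$;
- Chebyshev interpolation has norm $\mathcal O(\log D_0)$;
- a polynomial bounded by 1 on the interval is bounded by $(2|u|)^{D_0}$ at real $u$ outside it.

Apply them one variable at a time. The error on the cube is $\mathcal O(n^{-r\eta k}\log^rn)$, which is at most $n^{-A}$ for large $k$. We round the coefficients of $\Pi$ to rationals while keeping this bound. Outside the cube, $|\Pi(y)|\le2(2|y|/L)^D$.

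Write $\|\cdot\|_g$ for the $L^2$ norm under $g$. The Gaussian tail and $D=o(L^2)$ give

$$\|\Pi-h\|_g=\mathcal O(n^{-A}).\tag{7}$$

*The remainder.* Split $\mathbb E[(h-\Pi)(y)]$ into three parts.

- If $|y|\le n^\eta$, the integrand is at most $n^{-A}$, and we use one ordinary sample.
- If $n^\eta<|y|\le L$, it is at most 3, and Lemma 8 gives a cover of weight $C\exp(-cn^{2\eta})$.
- If $|y|>L$, it is at most $n^{CD}$, because $|y|\le n^C$ always. Lemma 8 gives a cover of weight $C\exp(-cL^2)$.

So the remainder has an estimator within $\mathcal O(n^{-A})$ of 0.

*The main term.* Let $\hat\Lambda_1,\dots,\hat\Lambda_D$ be independent estimates of $\Lambda$ up to degree $D$. They use exact cumulants up to order $12A$, and the estimators of Lemma 7 above that order. Let $\hat S$ be the truncation at degree $D$ of

$$\sum_{a=0}^D\hat\Lambda_1\cdots\hat\Lambda_a/a!,$$

and put $\hat q=\hat S(-\partial)g$. The expectation of $\hat S$ agrees with $\exp\Lambda$ up to degree $D$. So the expected moments of $\hat q$ up to order $D$ are those of $y$, and $\int\Pi\hat q$ is unbiased for $\mathbb E\,\Pi(y)$. It is a rational combination of Gaussian moments of order at most $D$, and can be computed in tame time.

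The polynomial $\hat S$ agrees with $S$ up to degree $12A$. It is majorized coefficientwise by $\exp(\exp(n^{-1/7}\sum_is_i))$, so $|\hat S_\alpha|\le Cn^{-|\alpha|/7}$. The Hermite bound $\|\partial^\alpha g/g\|_g\le(C|\alpha|)^{|\alpha|/2}$ and $D\le n^{1/10}$ give

$$\|(\hat q-q)/g\|_g\le C\sum_{12A<|\alpha|\le D}n^{-|\alpha|/7}(CD)^{|\alpha|/2}=\mathcal O(n^{-A}).$$

Together with (7) and Cauchy–Schwarz, this shows that $\int\Pi\hat q=\int hq+\mathcal O(n^{-A})$ always. □

### 4.2 Polynomials Modulo One

The remaining frequencies require an anticoncentration bound that holds at every scale.

**Lemma 12** *Let $f=\sum_S f_S\xi_S$ be a real multilinear polynomial of degree at most $r$ in independent coins, with all $|f_S|\le1/2$. Then*

$$\Pr\big[\operatorname{dist}(f)\ge c\min(1,\|f\|)\big]\ge c.$$

*Proof* Bonami's inequality [15, Chap. 9] gives $\mathbb E\Delta^4\le C\|\Delta\|^4$ for every polynomial $\Delta$ of degree at most $r$ in such coins. By the Paley–Zygmund and Chebyshev inequalities, there is $c_0\in(0,1)$ with

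$$\Pr\big[\|\Delta\|/2\le|\Delta|\le\|\Delta\|/c_0\big]\ge c_0.$$

Consequently,

$$\|\Delta\|\le c_0/2\quad\Longrightarrow\quad\Pr\big[\operatorname{dist}(\Delta)\ge\|\Delta\|/2\big]\ge c_0.\tag{8}$$

We use induction on the degree, the constant case being clear. By (8), assume $\|f\|>c_0/2$. If $\|f-\mathbb Ef\|\le c_0/16$, then $c_0/4\le|\mathbb Ef|\le1/2$, and Chebyshev's inequality finishes the proof.

Otherwise, for a set $U$ of coins, let $\Delta_U$ be the change in $f$ when $U$ is resampled. Then

$$\|\Delta_U\|^2=2\sum_{S\cap U\ne\emptyset}f_S^2\,(p(1-p))^{|S|}.$$

This is subadditive in $U$, and it exceeds $(c_0/16)^2$ when $U$ contains all the coins.

Suppose that $\|\Delta_{\{e\}}\|\ge c_0/16$ for some $e$. Then $\partial f/\partial\xi_e$ has norm at least $c_0/16$, and the induction hypothesis applies to it. Also, $\Delta_{\{e\}}=\pm\partial f/\partial\xi_e$ on an independent event of probability $2p(1-p)$. If there is no such $e$, add coins one at a time until $c_0/16\le\|\Delta_U\|\le c_0/8$, and apply (8).

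In either case, some $\Delta_U$ has $\operatorname{dist}(\Delta_U)\ge c$ with probability at least $c$. It is a difference of two variables distributed as $f$. So $\operatorname{dist}(f)\ge c/2$ with probability at least $c/2$. □

### 4.3 Choosing the Pairs to Average Over

Fix a reduced $\theta$ that is not low, and let $f=\theta\cdot T$. Put

$$\varepsilon=\eta/(20r),\qquad\tau=\min(1,\rho n^{-2r\varepsilon}).$$

Let $m$ be a large even constant, to be chosen from $A$.

We will choose a vertex set $V_0$ whose complement $V_1$ has at least $n/2$ vertices, and disjoint subsets $I,B_1,\dots,B_m$ of $V_0$. We also choose a set $U$ of pairs $ab$ with $a\in I$ and $b\in\bigcup_iB_i$. For each such $b$, let $\xi^b$ be the coins that join $b$ to $V_1$. Let $X$ consist of all coins that are neither in $U$ nor in any $\xi^b$. The goal is a decomposition

$$f=f_0+\sum_{ab\in U}\xi_{ab}D_{ab}+R,\qquad\|R\|=\mathcal O(n^{-\eta/4}),\tag{9}$$

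in which $f_0$ does not depend on the coins of $U$, each $D_{ab}$ depends only on $X$ and $\xi^b$, and $R$ is a sum of terms of (6).

#### 4.3.1 Middle Frequencies: $\rho\le n^{2r\varepsilon}$

Let $I,B_1,\dots,B_m$ be fixed sets of size $s=\lceil n^\varepsilon/\tau\rceil$, and let $V_0$ be their union. Since $\theta$ is not low, $s\le2n^{1-\eta+(2r+1)\varepsilon}=o(n)$. Let $U$ contain all pairs between $I$ and $\bigcup_iB_i$.

Let $\xi_{ab}D_{ab}$ collect the terms of (6) that contain $ab$ and touch no third vertex of $V_0$. Let $R$ collect the other terms that meet $U$. By orthogonality,

$$\|R\|^2=\mathcal O\Big(\sum_{i\ge3}\beta_i^2s^3n^{i-3}\Big)=\mathcal O(\rho^2s^3/n)=\mathcal O(n^{(6r+3)\varepsilon-\eta})=\mathcal O(n^{-\eta/2}).$$

#### 4.3.2 High Frequencies: $\rho>n^{2r\varepsilon}$

Now $\tau=1$, and we arrange that $R=0$. Let $|V_0|=\lfloor\sqrt n\rfloor$ and $\ell=\lfloor\log n/(6\log(1/p_0))\rfloor$. Take $m+m\ell$ disjoint buckets of $\lfloor n^{2/5}\rfloor$ vertices in $V_0$. From each bucket in turn, select the first vertex that qualifies:

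- First select $I=\{a_1,\dots,a_m\}$. Each vertex must be nonadjacent to those selected before it.
- Then, for each $i$, select the $\ell$ vertices of $B_i$. Each must be nonadjacent to the earlier members of $B_i$ and to every $a_{i'}$ with $i'\ne i$.

Let $U=\{a_ib: i\le m,\ b\in B_i\}$. The selection never inspects these pairs.

The candidates in a bucket qualify independently, each with probability at least $p_0^{m+\ell}\ge n^{-1/5}$. So a bucket fails with probability at most $\exp(-n^{1/5}/2)$.

Failure is also negligible in our sense. To cover a first failure at a given bucket, run the selection up to that bucket. Draw the inspected coins of each candidate conditionally on its not qualifying, and use the probability of this conditioning as the weight.

It therefore suffices to estimate $\mathbb E\,\mathbf e(f)$ conditionally on a successful selection. We also condition on all other pairs inside $V_0$ except those of $U$. The remaining coins are still independent.

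By construction, a clique that contains $ab\in U$ contains no other selected vertex. So $D_{ab}=\partial f/\partial\xi_{ab}$ depends only on $X$ and $\xi^b$, and (9) holds with $R=0$. When computing $D_{ab}$ from (6), we may average over the coins on which it does not depend. Thus we drop every term that contains another coin of $U$, or a coin of $\xi^{b'}$ with $b'\ne b$.

### 4.4 Averaging

The rest of the argument applies to both ranges.

**Lemma 13** *Outside a negligible event that depends only on $X$, every $ab\in U$ satisfies*

$$\Pr[\operatorname{dist}(D_{ab})\ge c\tau\mid X]\ge c.$$

*Proof* View $D_{ab}$ as a polynomial in $\xi^b$. For $S\subseteq V_1$, let $d_S$ be the coefficient of $\prod_{w\in S}\xi_{bw}$, and put $k=|S|+2$. Sorting the terms of (6) by their number of vertices gives

$$d_S=\beta_k\,\mathbf 1[S\cup\{a\}\text{ is a clique}]+\sum_{i>k}\beta_iE_i.\tag{10}$$

Each $E_i$ is a polynomial in $X$ with $\|E_i\|=\mathcal O(n^{(i-k)/2})$. At middle frequencies this holds because $E_i$ has $\mathcal O(n^{i-k})$ orthogonal terms with bounded coefficients. At high frequencies, group the terms by their $h$ additional vertices in $V_0$ and their edges inside $V_0$. There are $\mathcal O(n^{h/2})$ groups, each of norm $\mathcal O(n^{(i-k-h)/2})$.

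For $k\ge3$, the number of sets $S$ of size $k-2$ that form a clique with $a$ has mean at least $cn^{k-2}$ and standard deviation $\mathcal O(n^{k-5/2})$. So by Lemma 5(2), the following hold outside a negligible event, for all $a,b,S,i,k$:

- $|E_i|\le n^{(i-k)/2+\varepsilon}$, and hence $|\beta_iE_i|\le\rho_i\,n^{-(k-2)/2+\varepsilon}$;
- at least $cn^{k-2}$ sets of size $k-2$ form a clique with $a$.

Put $\tau_i=\tau n^{2\varepsilon(r-i)}$, so that $\tau\le\tau_i\le\rho$. Let $j$ be the largest index with $\rho_j\ge\tau_j$.

If $k>j$, then (10) gives $|d_S|\le rn^{(2r+1)\varepsilon-1/2}<1/2$. If $k=j$, the sum in (10) has absolute value at most

$$r\tau_j\,n^{-(j-2)/2-\varepsilon}\le|\beta_j|/2.$$

Since $|\beta_j|\le1/2$, we get $\operatorname{dist}(d_S)\ge|\beta_j|/2$ for at least $cn^{j-2}$ sets of size $j-2$.

Now subtract from $D_{ab}$ integer multiples of the products $\prod_{w\in S}(p+\xi_{bw})$, from the largest $S$ downward, to bring all coefficients into $[-1/2,1/2]$. These products take the values 0 and 1, so $\operatorname{dist}(D_{ab})$ is unchanged. Nothing is subtracted for $|S|>j-2$. The new polynomial therefore has norm at least $c|\beta_j|n^{(j-2)/2}=c\rho_j\ge c\tau$. Apply Lemma 12. □

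Call $X$ *typical* if it lies outside the event of Lemma 13. Call $B_i$ *weak* if

$$\sum_{ab\in U,\ b\in B_i}\operatorname{dist}(D_{ab})^2<c_1\log n.$$

**Lemma 14** *For a suitable $c_1=c_1(r,p_0)\in(0,1)$, the event that at least $m/2$ of the sets $B_i$ are weak has an $\mathcal O(n^{-c_1m/2})$-cover.*

*Proof* Fix a typical $X$. The vectors $\xi^b$ are independent.

At high frequencies, Lemma 13 and a Chernoff bound show that the sum is at least $c\ell$, except with probability $\exp(-c\ell)$.

At middle frequencies, apply Markov's inequality to the number of $a\in I$ with $\operatorname{dist}(D_{ab})<c\tau$. It shows that each $b$ contributes at least $cs\tau^2$ with probability at least $c$. By a Chernoff bound, the sum is at least $cs^2\tau^2\ge cn^{2\varepsilon}$, except with probability $\exp(-cs)\le\exp(-cn^\varepsilon)$.

So for small $c_1$, each $B_i$ is weak with probability at most $n^{-c_1}$, independently of the others. To cover the event that $X$ is typical and $m/2$ specified sets are weak, first draw $X$. Then apply Lemma 4 separately to each specified set. The weights multiply, while the running times only add. Finally, take the union over the $\mathcal O(1)$ choices of sets and the event that $X$ is not typical. □

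*Proof of Lemma 11* Let $k=\lceil8A/\eta\rceil$. Taylor's formula gives

$$\mathbf e(f)=\sum_{j<k}\frac{(2\pi\mathrm i)^j}{j!}R^j\,\mathbf e(f-R)+E,\qquad|E|\le|2\pi R|^k.$$

If $|R|\le n^{-\eta/8}$, then $E=\mathcal O(n^{-A})$. The opposite event is negligible by (9) and Lemma 5(2), and $E=\mathcal O(n^{rk})$ always. So $\mathbb EE$ has an estimator within $\mathcal O(n^{-A})$ of 0.

The power $R^j$ is a sum of $\mathcal O(n^{rk})$ products $\psi$ of terms of (6). Each has $|\psi|\le1$ and involves at most $kr^2$ coins. We choose one uniformly and multiply by the number of products. It remains to estimate $\mathbb E[\psi\,\mathbf e(f-R)]$ within $\mathcal O(n^{-A-rk})$ of 0.

Let $U'$ be the set of pairs of $U$ that occur in $\psi$, and let $\phi(u)=\mathbb E\,\mathbf e(u\xi_e)$. By (9), we can average exactly over $U\setminus U'$. The desired expectation is then that of the tamely computable function

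$$h=\psi\cdot\mathbf e\Big(f_0+\sum_{ab\in U'}\xi_{ab}D_{ab}\Big)\prod_{ab\in U\setminus U'}\phi(D_{ab}).$$

We always have $|h|\le1$. Moreover,

$$|\phi(u)|^2=1-4p(1-p)\sin^2(\pi u)\le\exp(-c\operatorname{dist}(u)^2),$$

and $|U'|=\mathcal O(1)$. So if fewer than $m/2$ sets are weak, then $h=\mathcal O(n^{-cm})$, and one ordinary sample estimates this part. Lemma 14 handles the other part. The resulting estimator is within $\mathcal O(n^{-cm})$ of 0, and we choose $m$ with $cm\ge A+rk$.

Neither $k$ nor $m$ affects the exponent of the running time. We never expand $R^j$, and Lemma 5 is applied only to polynomials of degree at most $r^2$. Hence the estimator is tame. □
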